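# Exponential Turnpike Bounds for the Two-Dimensional Unbounded Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study turnpike theorems for packing unlimited copies of finitely many valued rectangles into a sheet of width $x$ and height $y$. Items are not rotated, and patterns need not be of guillotine type. For every item list, it is optimal to split off a fixed strip of homogeneous rows once $x$ exceeds a bound of the form $2^{O(y)}$. Our main result is that the exponential cannot be avoided. There is a fixed list, with several items tied for the best ratio, whose optimal value does not become periodic in $x$ before $2^{cy}$. Here $c>0$ is a constant, $y$ runs through an arithmetic progression, and any period is allowed. We also consider lists with a unique best item. Along suitable arithmetic progressions of widths and heights, the exact start of the turnpike can then be asymptotic to $\theta y$ for any $\theta\in(1,2)$ that is computable from above. In particular, this constant can be uncomputable.

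**Keywords:**

Cutting and Packing, Knapsack Problem, Periodicity, Preprocessing, Turnpike Theorems

## 1. Introduction

The *two-dimensional unbounded knapsack problem* is a basic model of cutting and packing. Given a rectangular sheet and an unlimited supply of several rectangular items with known values, which items should be placed on the sheet, and where, so that their total value is largest? Exact methods for problems of this kind are surveyed by Iori *et al.* (2020).

In one dimension, a large capacity causes no additional difficulty. Beyond some point it is optimal to load the item with the best ratio, and the optimal value then grows periodically (Gilmore and Gomory, 1966; Hu, 1969; Shapiro, 1970). Statements of this kind are called *turnpike theorems*. Huang and Morin gave three sharp and easily computed bounds on where the turnpike begins, and proposed extending them to several dimensions. We take up this question for the geometric problem, whose knapsack functions go back to Gilmore and Gomory. Problems with several linear constraints are not considered.

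The classical two-dimensional results suggest that little should change. Barnes (1979) showed that the waste in packing a large sheet with one rectangle, in both orientations, depends only on the residues of the sheet's sides. The finite basis argument of de Bruijn and Klarner (1975) shows that exact tileability by a fixed list becomes periodic in the width, from a point that does not depend on the height. We know of no earlier determination of the order of the turnpike bound for general lists.

The main goal of this paper is to show that the worst-case bound is exponential in the height, even for a fixed list. The upper bound is a short pigeonhole argument. For the lower bound we construct a list whose most valuable packings must spell out a solution of the Chinese rings puzzle.

The paper is organized as follows. Section 2 proves the turnpike theorem (Theorem 2.2). Section 3 gives an upper bound on the value of a packing and describes when it is attained. Section 4 uses this bound to force four rigid staircases into the sheet. Section 5 proves that the turnpike theorem is sharp up to the constant in the exponent (Theorem 5.3), using a list with several best items. Section 6 shows that with a unique best item the bound can still grow linearly, with an uncomputable slope on a suitable residue class (Theorem 6.1). Section 7 discusses what remains open.

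## 2. Preliminaries and the Turnpike Theorem

Item $t$ has width $a_t$, height $b_t$ and value $c_t$, all positive integers. A *best* item is one that maximizes $c_t/(a_tb_t)$. A *packing* consists of translates of items that lie in the sheet and have disjoint interiors. Rounding all coordinates down preserves feasibility, so we assume that they are integral.

Let $F(x,y)$ be the largest value of a packing of the $x\times y$ sheet. Placing packings side by side gives $F(x+x',y)\ge F(x,y)+F(x',y)$. Put $L=\max_t a_t$ and

$$\gamma(y)=\max\Big\{\sum_t \frac{c_t}{a_t}z_t:\ \sum_t b_tz_t\le y,\ z_t\ge0\text{ integer}\Big\}.$$

**Lemma 2.1** *We have $F(x,y)\le\gamma(y)x$, with equality if every $a_t$ divides $x$.*

**Proof.** Spread the value of each item evenly over its width. Each vertical unit strip then receives at most $\gamma(y)$. For equality, take an optimal $z$ and use $z_t$ full rows of item $t$. ■

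**Theorem 2.2** *Let $\lambda$ be a positive integer with $F(\lambda,y)=\gamma(y)\lambda$, for instance the least common multiple of the widths. If $x\ge\lambda L^y$, then*

$$F(x,y)=F(x-\lambda,y)+F(\lambda,y).$$

**Proof.** Take an optimal packing. Its *profile* at abscissa $i$ records, for each of the $y$ unit rows, how far an item beginning before $i$ protrudes past $i$. There are at most $L^y$ profiles, so two multiples $i<i'$ of $\lambda$ in $[0,x]$ have the same profile. Write $i'-i=j\lambda$.

Remove the items that begin in $[i,i')$, and move all later items left by $j\lambda$. Since the profiles agree, the result is a packing of width $x-j\lambda$. For the same reason, $k$ translates of the removed set fit into width $kj\lambda+L$ for every $k$. By Lemma 2.1, the removed set has value at most $\gamma(y)j\lambda$. Thus

$$F(x,y)\le F(x-j\lambda,y)+jF(\lambda,y)\le F(x-\lambda,y)+F(\lambda,y)\le F(x,y).\ ■$$

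**Remark 2.3:** In one dimension we have $y=1$, and $\lambda$ may be the weight $a_1$ of the best item. The bound is then $a_1L$, which has the same form as the second bound of Huang and Morin. ■

## 3. A Bound on the Value of a Packing

Fix a positive integer $U$ and put $M=6U$. Our lists consist of *blocks* and *fillers*. A block with $p\times r$ cells, *excess* $u$ and *deficit* $d$, where $0\le u,d\le U$, is the rectangle

$$(pM+u)\times(rM-d).$$

Its *score* is $14Upr+ru-3pd$. It is *plain* if $u=d=0$. Fillers are small rectangles of score zero. We use the sheets

$$S(n,m)=(nM+U)\times(mM-U),\qquad n,m\ge1.$$

Consider a partition of a grid with $n$ columns and $m$ rows into blocks. Define the *offsets* as follows:

- $\xi_{ij}$ is the total excess of the blocks that meet row $j$ in columns $1,\dots,i$;
- $\eta_{ij}$ is the total deficit of the blocks that meet column $i$ in rows $1,\dots,j$.

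The *node* $(i,j)$, where $1\le i<n$ and $1\le j<m$, is the upper right corner of cell $(i,j)$. At this node put

$$\Delta\xi=\xi_{i,j+1}-\xi_{ij},\qquad \Delta\eta=\eta_{i+1,j}-\eta_{ij}.$$

The partition is an *array* if the following conditions hold.

(A1) Every row has total excess $U$, and every column has total deficit $U$.

(A2) For each block, $\xi$ is constant along its right side and $\eta$ is constant along its top.

(A3) At every node $\Delta\xi\,\Delta\eta\ge0$. If the product is positive, the rectangle $|\Delta\xi|\times|\Delta\eta|$, called a *hole*, can be tiled by fillers.

By (A2), the product vanishes at nodes inside a block or inside one of its sides. It follows that the mirror image of an array is an array.

**Lemma 3.1** *In any packing of $S(n,m)$, the total area plus the total score is at most*

$$B(n,m)=(nM+U)(mM-U)+14Unm+mU-3nU.$$

*If equality holds, the blocks form an $n\times m$ array. Conversely, every such array yields a packing with the same blocks for which equality holds.*

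**Proof.** The area is at most the first term, so consider the score. Cut each block into $pr$ *pieces*, giving the excess to the leftmost pieces and the deficit to the lowest ones. This preserves the total score.

Number the horizontal unit lines of the sheet from $0$. Call the residues $0,\dots,5U-1$ modulo $M$ *long* and the others *short*. The long lines form $m$ bands of height $5U$, and there are $(m-1)U$ short lines.

Suppose that a line meets $k$ pieces of total width $w$. Then $k\le n$ and $w\le nM+U$. Sum the inequalities

$$k+\frac{w}{5U}\le n+\frac{nM+U}{5U}\quad\text{(long lines)},\qquad 3k\le3n\quad\text{(short lines)}.$$

The right sides add up to $14Unm+mU-3nU$. A piece with excess $u$ and deficit $d$ misses $d$ residues, of which $d'$, say, are long. It contributes

$$14U+u-3d+d'\Big(2-\frac{M+u}{5U}\Big)$$

to the left sides. The coefficient of $d'$ is positive, which proves the bound.

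Suppose that equality holds. Then no piece misses a long residue, and every long line is completely covered by exactly $n$ pieces.

We claim that no piece starts on a line of a band other than its first line. Otherwise take the lowest such line $z$. Some piece ends on line $z-1$. If its deficit is positive, it misses the residue of $z$. If its deficit is zero, it starts on line $z-M$. Both are impossible. Hence each piece contains exactly one band, and each band holds $n$ pieces of total excess $U$.

The $i$th pieces of all bands contain the abscissae $[(i-1)M+U,\,iM]$. Their deficits therefore add up to at least $U$. Equality in the score says that all deficits together add up to $nU$. Thus (A1) holds, and piece $(i,j)$ occupies

$$[(i-1)M+\xi_{i-1,j},\ iM+\xi_{ij}]\times[(j-1)M-\eta_{i,j-1},\ jM-\eta_{ij}].\qquad(3.1)$$

Given (A1), the rectangles (3.1) cover the sheet exactly once outside the boxes $[iM,iM+U]\times[jM-U,jM]$ at the nodes. A generic point $(iM+s,\,jM-t)$ of such a box is covered

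$$1-\big([s<\xi_{i,j+1}]-[s<\xi_{ij}]\big)\big([t<\eta_{i+1,j}]-[t<\eta_{ij}]\big)$$

times, where brackets denote truth values. So the pieces overlap if $\Delta\xi\,\Delta\eta<0$, and they leave a $|\Delta\xi|\times|\Delta\eta|$ hole if the product is positive. Equality in the area means that fillers tile every hole. Finally, (A2) says that the pieces of each block fit together. This proves both directions. ■

## 4. Frames

We now choose the blocks and fillers so that arrays become rigid. Information is stored by perturbing side lengths by distinct powers of an integer, a device also used by Pak and Yang (2013). In their work the boundary of the region is prescribed, whereas here it has to be created by optimality.

A *scheme* starts from a finite directed graph without loops that has three distinguished vertices $s,f',f$. No edge enters $s$, and exactly one, the *first edge*, leaves it. The *last edge* $(f',f)$ is the only edge that leaves $f'$ or meets $f$.

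There are four *arms*, called SW, SE, NW and NE. In each arm, every vertex $q$ has a width $p(q)\ge1$ and a *column symbol*, and every edge $e$ has a height $r(e)\ge1$ and a *row symbol*. We require:

(S1) The first edge, the last edge, the vertex $s$ and the pair $\{f',f\}$ each carry a symbol of their own, which is the same in all arms.

(S2) The last edge has the same height $r^*$ in all arms. The widths $p(f')$ and $p(f)$ agree in the two west arms, and also in the two east arms.

Choose distinct powers of 100, called *labels*, as follows:

- one for each edge in each arm;
- one for each vertex other than $s,f$ in each arm;
- a south and a north label for each row symbol, except that the symbol of the last edge has a single label;
- a west and an east label for each column symbol.

Let $D$ be 100 times the largest label, and put $U=4D$. In each arm define

$$\alpha_e=D+(\text{label of }e),\qquad X_e=2D\pm(\text{label of the row symbol of }e),$$

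$$\beta_q=D+(\text{label of }q),\qquad Y_q=2D\pm(\text{label of the column symbol of }q).$$

In $X_e$ the sign is plus for west arms and minus for east arms. In $Y_q$ it is plus for south arms and minus for north arms. Put $\beta_s=0$ and $\beta_f=Y_f$.

For each arm and each edge $e=(q,q')$, the list contains two blocks:

| Block | Cells | Excess | Deficit |
|---|---|---|---|
| $P_e$ | $p(q)\times r(e)$ | $\alpha_e$ | $Y_q-\beta_q$ |
| $Q_e$ | $p(q')\times r(e)$ | $X_e-\alpha_e$ | $\beta_{q'}$ |

Unless $e$ is the last edge, the list also contains the fillers

$$\alpha_e\times(Y_q-\beta_{q'})\qquad\text{and}\qquad (X_e-\alpha_{e'})\times\beta_{q'}\quad\text{for each edge }e'\text{ leaving }q'.\qquad(4.1)$$

We add one *neutral* block, with $1\times2r^*$ cells, excess $0$ and deficit $U$. We also add some plain blocks, to be chosen later.

The $P$-blocks of the first edge are the *seeds*. The value of an item is five times the sum of its area and score, less one if it is a seed.

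The plain blocks are exactly the best items. Indeed, their score per unit area is $14U/M^2$, while every other block has $d>0$ and

$$\frac{14U}{M^2}(pM+u)(rM-d)\ge14Upr+\frac73ru-\frac{49}{18}pd>14Upr+ru-3pd.$$

Up to Corollary 4.5 we cut all plain blocks into single cells. This preserves (A1)–(A3).

Every equation below involves at most twenty excesses, deficits or filler sides. It therefore holds only if it holds separately for the coefficient of $D$ and of each label. The *size* of a number is the integer nearest to its quotient by $D$. All filler sides have size 1, which has the following consequence.

(H) Both sides of a hole have positive size. If one side has size 1, then all fillers in the hole have that same side, and their other sides add up to the other side of the hole.

The *horizontal shares* of an arm are its numbers $\alpha_e$, $X_e-\alpha_e$ and $X_e$. Its *vertical shares* are the nonzero numbers among $\beta_q$, $Y_q-\beta_q$ and $Y_q$. A *visit* of an arm to $q$ consists of a $Q$-block entering $q$ and a $P$-block leaving $q$. The former is absent if $q=s$, and the latter if $q=f$.

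**Lemma 4.1** *In an array without neutral blocks, the following hold.*

*(a) The non-plain blocks of a row are a pair $P_e,Q_e$ from a west arm and a pair $P_{e'},Q_{e'}$ from an east arm, with the same row symbol. Unless $e$ is the last edge, the two arms are both south or both north.*

*(b) The non-plain blocks of a column form one visit of a south arm and one of a north arm. These have the same column symbol and are both west or both east.*

*(c) Take two shares in the same direction from different arms, at least one of size 1. Their difference is nonzero, and its absolute value is not a side of a hole.*

**Proof.** In a row, the label of $\alpha_e$ shows that $P_e$ and $Q_e$ occur equally often. Each pair has excess $X_e$, and the total is $4D$. So there are two pairs, with equal labels and opposite signs. This gives (a). The labels of the $\beta_q$ give (b) in the same way.

For (c), two shares of size 1 have a nonzero difference of size 0. Otherwise a horizontal difference is $X'-\alpha_e$ or $X'-X_e+\alpha_e$, where $X'$ comes from the other arm. By (H), it is a side of a hole only if it is a filler width. But $X'$ can equal a number $X$ of the first arm only for the last edge, and the last edge does not occur as $e$ in (4.1). The vertical case is the same, since different arms have no number $Y$ in common. ■

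A column that contains a neutral block is a *neutral column*. All its other cells are plain, so its offsets $\eta$ are $0$ or $U$.

**Lemma 4.2** *Deleting the neutral columns of an array leaves an array. If $\Delta\xi\ne0$ at a node of the new array, then each column deleted there has, at that height, an offset $\eta$ between those of the two surviving neighbors.*

**Proof.** The difference $\Delta\xi$ does not change across a neutral column. If it is nonzero, the successive differences $\Delta\eta$ are zero or have its sign. So $\eta$ is monotone, and the old holes stack up to form the new one. ■

**Lemma 4.3** *In an array without neutral blocks, each boundary row and each boundary column meets two seeds.*

**Proof.** By reflection it suffices to treat the bottom row and the first column.

*Case 1: the bottom row.* Let $P_e$ be its west $P$-block, where $e=(q,q')$, and suppose that $q\ne s$. The block occupies rows $1,\dots,k$ with $k<m$, and $\eta=Y_q-\beta_q$ along its top. The east blocks in these rows come from a single arm, by Lemma 4.1(a) or, for the last edge, by (S2). In a neighboring column, the offset $\eta$ at height $k$ is therefore $0$, or $\beta_{q'}$, or a share of an east arm. By (H) and Lemma 4.1(c), a hole at a top corner of $P_e$ can be of only two kinds:

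(i) the neighboring offset is $0$;

(ii) the neighboring offset is $\beta_{q'}$, and $e$ is the last edge.

Let $u'$ be the total excess of the blocks of row $k+1$ that begin in the columns of $P_e$. The sign condition in (A3) gives

$$u'=\alpha_e-(\text{widths of holes of kind (i)})+(\text{widths of holes of kind (ii)}).$$

By Lemma 4.1, $u'$ is zero, or the excess of a $Q$-block of the same arm, or a share of the other west arm. Hence $u'\ne\alpha_e$, and there is a hole.

If $e$ is not the last edge, sizes force $u'=0$ and a single filler $\alpha_e\times(Y_q-\beta_q)$. There is no such filler, because $q'\ne q$. If $e$ is the last edge, then by (S1) no filler has height $Y_q-\beta_q$, so only kind (ii) occurs. Then $u'$ is a share of size 2 of the other arm, and $u'-\alpha_e$ is the width of one hole. This contradicts Lemma 4.1(c).

Thus $P_e$ is a seed. By (S1), so is the east $P$-block of the row.

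*Case 2: the first column.* Suppose that it meets a block $Q_e$, where $e=(q,q')$. Along the right side of this block $\xi=X_e-\alpha_e$. In a neighboring row, the corresponding offset is $0$, or some $\alpha_{e'}$ of the same arm, or a share of another arm. So $\Delta\xi\ne0$ at each right corner that is a node, and a hole can occur only if the neighboring offset is $0$.

Let $d'$ be the total deficit of the blocks of the next column that begin in the rows of $Q_e$. Then $d'$ is $\beta_{q'}$ minus the heights of the holes.

If there is a hole, some filler has width $X_e-\alpha_e$. Then $e$ has the same row symbol as a preceding edge, so it is not the last edge, and the filler has height $\beta_q$. Hence $d'=\beta_{q'}-j\beta_q$ with $j\ge1$. This is negative or a nonzero number of size 0, which is impossible.

If there is no hole, then $d'=\beta_{q'}$. Comparing labels, some block of the same arm contributes to $d'$. By Lemma 4.1 the only possible contributor from this arm is one copy of $P_e$. If $q'\ne f$, it does not supply the label of $\beta_{q'}$. If $q'=f$, the label of $\beta_{f'}$ is left uncancelled.

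So the column meets no $Q$-block, and both of its visits are seeds. ■

Consider a walk $s=q_0,q_1,\dots,q_N=f$ with edges $e_1,\dots,e_N$. In a given arm, its *column word* lists the symbol of each $q_j$ a total of $p(q_j)$ times. Its *row word* lists the symbol of each $e_j$ a total of $r(e_j)$ times.

To lay out the SW arm, take consecutive groups of columns $C_0,\dots,C_N$ from the left and of rows $R_1,\dots,R_N$ from the bottom, with $|C_j|=p(q_j)$ and $|R_j|=r(e_j)$. Put $P_{e_j}$ in $C_{j-1}\times R_j$ and $Q_{e_j}$ in $C_j\times R_j$. The other arms are laid out in the same way from their own corners.

A *frame* is given by one walk for each arm. The two south arms must have equal row words, and so must the two north arms. The two west arms must have equal column words, and so must the two east arms. The south rows are followed directly by the north rows. Any number of neutral columns may separate west from east, with their neutral blocks in the $2r^*$ rows of the last edges. All other cells are plain. Here is a small frame with two neutral columns:

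```
P Q . . . . . . Q P
. P Q . . . . Q P .
. . P Q N N Q P . .
. . P Q N N Q P . .
. P Q . . . . Q P .
P Q . . . . . . Q P
```

**Proposition 4.4** *Every frame is an array. Every array has at least four seeds. An array with exactly four seeds becomes a frame, up to reflection, when its neutral columns are deleted.*

**Proof.** *Frames are arrays.* Equality of the words gives (A1). Within an arm's quarter of the grid, the rows of a group have equal offsets $\xi$, and the columns of a group have equal offsets $\eta$. The last edge has a single row label. These facts give (A2).

For (A3), it suffices by symmetry to check the node at the right end of $C_l$ and the top of $R_j$ in the SW arm. First let $j<N$. Then $\Delta\xi=0$ for $l<j-1$, and $\Delta\eta=0$ for $l>j$. For $l=j-1$ and $l=j$, the pair $(-\Delta\xi,-\Delta\eta)$ is, respectively,

$$(\alpha_{e_j},\ Y_{q_{j-1}}-\beta_{q_j})\qquad\text{and}\qquad(X_{e_j}-\alpha_{e_{j+1}},\ \beta_{q_j}).$$

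Both are fillers. For $j=N$, we have $\Delta\eta=0$ if $l=N-1$, and $\Delta\xi=0$ otherwise.

*The seeds.* Now take any array and delete its neutral columns. No seed meets two opposite boundaries, so Lemma 4.3 gives at least four seeds. If there are exactly four, each meets a boundary row and a boundary column. They are thus in the corners, and by Lemma 4.1 a reflection puts each in its own corner.

*The arms.* We follow the SW arm; the others are symmetric. Suppose that its blocks are in place up to $P_{e_j}$, and that at the upper right corner $(c,k)$ of this block

$$\xi_{ck}=\alpha_{e_j},\qquad\eta_{ck}=Y_{q_{j-1}}.\qquad(4.2)$$

This holds for $j=1$. The corners considered below are nodes, because the top row and the last column meet no SW block. The copy of $Q_{e_j}$ in the lowest row of $R_j$ cannot extend into earlier rows, so it occupies exactly the rows $R_j$.

*Step 1: locating $Q_{e_j}$.* The SW visits of columns $1,\dots,c$ are complete. Hence $\xi_{c,k+1}$ is zero or a share of the NW arm. So $\Delta\xi\ne0$ at $(c,k)$, and a hole requires $\xi_{c,k+1}=0$.

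If $\Delta\eta=0$, then $\eta_{c+1,k}=Y_{q_{j-1}}$. Its label must come from an SW block in column $c+1$ and rows $1,\dots,k$. The only candidate is $Q_{e_j}$, with $q_j=f$. The arm is then complete.

Otherwise there is a hole of width $\alpha_{e_j}$. By (H) and (4.1), $e_j$ is not the last edge, and

$$\eta_{c+1,k}=Y_{q_{j-1}}-i\,(Y_{q_{j-1}}-\beta_{q_j})\quad\text{for some }i\ge1.$$

An offset is zero or has positive size, so $i=1$ and $\eta_{c+1,k}=\beta_{q_j}$. Again $Q_{e_j}$ begins in column $c+1$.

*Step 2: locating the next $P$-block.* Suppose that $q_j\ne f$, and let $(c',k)$ be the upper right corner of $Q_{e_j}$. There $\xi=X_{e_j}$ and $\eta=\beta_{q_j}$.

No SW block contributes to $\eta_{c'+1,k}$, so $\Delta\eta\ne0$. The offset $\xi_{c',k+1}$ is zero or a share of a west arm, and no $Q$-block of the SW arm contributes to it. It therefore differs from $X_{e_j}$ and has size at most 2. So there is a hole with $\Delta\xi<0$ and $\Delta\eta<0$, and (H) gives $\eta_{c'+1,k}=0$.

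The hole has height $\beta_{q_j}$. Its width is thus a sum of numbers $X_e-\alpha_{e'}$ with $e'$ leaving $q_j$. Comparing labels gives $\xi_{c',k+1}=\alpha_{e'}$ for one such $e'$. So $P_{e'}$ meets row $k+1$ and begins in a column at most $c'$.

By Lemma 4.1, this block avoids the first $c$ columns and the first $k$ rows. It does not pass column $c'$, because $\Delta\eta\ne0$. Since its width is $p(q_j)$ cells, it occupies exactly the columns $C_j$. Hence (4.2) holds for $j+1$. As the array is finite, the walk reaches $f$.

*Conclusion.* The row words of the two south arms agree as far as both extend. Each ends with exactly $r^*$ copies of a symbol used nowhere else, so they are equal. The other three equalities follow in the same way from (S1) and (S2).

If any row or column met no arm, the rows and columns of this kind would form a nonempty array in the center. That array would contain further seeds, which is impossible. ■

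Define the *gap*

$$\Phi(n,m)=5B(n,m)-F(nM+U,\ mM-U).$$

**Corollary 4.5** *We have $\Phi(n,m)\ge4$. Equality holds if and only if the blocks on the list can form an $n\times m$ array with exactly four seeds.*

**Proof.** A packing that does not attain the bound of Lemma 3.1 has value at most $5B-5$. A packing that attains it has value $5B$ minus the number of seeds. ■

## 5. Sharpness of the Turnpike Theorem

We place a puzzle between the two south arms. Puzzles in which a word is changed one letter at a time can require exponentially many steps (Kamiński *et al.*, 2011; Wrochna, 2018). We use a version of the classical Chinese rings.

A *ring* is one of the symbols $0,1,\hat0,\hat1$, of which the last two are *marked*. The *move pairs* are $\{0,\hat0\}$, $\{1,\hat1\}$ and $\{0,1\}$. A *link* is one of nine pairs $(S,T)$. Three of them are

$$(\{\hat0\},\{0,\hat0\}),\qquad(\{\hat0\},\{1,\hat1\}),\qquad(\{\hat1\},\{0,1\}).$$

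In the other six, $S$ is a move pair and $T$ is $\{0\}$ or $\{1\}$.

A *position* is an alternating sequence of $k\ge2$ rings and $k-1$ links, such that the ring before each link $(S,T)$ lies in $S$ and the ring after it lies in $T$. A *step* passes to another position by changing one term. For $\sigma=0,1$, let $Z_\sigma$ be the position with all rings equal to $\sigma$ and all links equal to $(\{0,1\},\{\sigma\})$.

**Lemma 5.1** *The position $Z_1$ can be reached from $Z_0$, and this takes at least $2^{k-1}$ steps.*

**Proof.** A ring can change only within a move pair, and only if the next ring, if any, is unmarked. The previous ring, if any, must be $\hat0$ for marking or unmarking, and $\hat1$ for a flip between $0$ and $1$. Conversely, every such change can be made after resetting the adjacent links.

The marked rings therefore always form an initial segment $\hat0\cdots\hat0$ or $\hat0\cdots\hat0\hat1$. Ignoring marks, the possible moves are exactly the flip of the first bit and the flip of the bit after the first $1$.

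Every bit string has at most two such moves, and $0^k$ has one. The reflected Gray code starts at $0^k$ and visits all $2^k$ strings by these moves. So the graph of moves is a path. The strings ending in $1$ form its second half. ■

**The plain blocks.** From now on in this section, lengths of blocks are counted in cells. Introduce ten *atoms*: $[2,\sigma]$ and $[3,\sigma]$ for the four rings $\sigma$, a *ring core* and a *link core*. Give them the heights $10^{12}+11^\nu$ for $\nu=0,\dots,9$, using $\nu=0,\dots,3$ for the atoms $[2,\sigma]$ and $\nu=4,\dots,7$ for the atoms $[3,\sigma]$. We need two properties of these heights.

First, *a set of distinct atoms is the only multiset of atoms with its total height*. The term $10^{12}$ fixes the number of atoms, which is at most ten, and the base 11 expansion then fixes the multiplicities.

Second, the four heights of the atoms $[2,\sigma]$ have greatest common divisor 1, and so do those of the atoms $[3,\sigma]$. Indeed, consecutive heights differ by $10\cdot11^\nu$, and the larger one is coprime to 110. Choose $r^*$ larger than the Frobenius numbers of both families.

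The list has 21 plain blocks. The height of each is the total height of its atoms.

| Plain block | Width | Atoms |
|---|---|---|
| messenger $[w,\sigma]$, $w=2,3$ | $w$ | $[w,\sigma]$ |
| anchor of the ring $\sigma$ | 6 | ring core, $[2,\sigma]$, $[3,\sigma]$ |
| anchor of the link $(S,T)$ | 6 | link core, all $[2,\sigma]$ with $\sigma\notin S$, all $[3,\tau]$ with $\tau\notin T$ |

A position has anchors $1,\dots,2k-1$. Let *slot* $i$ lie between anchors $i$ and $i+1$, for $0\le i\le2k-1$. Put $w_i=2$ for odd $i$ and $w_i=3$ for even $i$. Slot $i$ owns one copy of each atom $[w_i,\sigma]$, and anchor $i$ takes its non-core atoms from slots $i-1$ and $i$. The definition of a position says precisely that no atom is taken twice.

The *stack* of a position lists its anchors from the bottom upward, with the untaken atoms placed in their slots as messengers. Its $i$th *layer* consists of anchor $i$ and the messengers of slot $i$. The first layer also includes the messengers of slot $0$.

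Let $H_i^\sigma$ be the height of the $i$th layer of $Z_\sigma$. For $1<i<2k-1$ it depends only on $\sigma$ and the parity of $i$. The heights of the two end layers do not depend on $k$. The total height is the same for $\sigma=0$ and $\sigma=1$, and it is an increasing affine function of $k$.

**The scheme.** Use the graph with edges

$$s\to v_1\to v_2\to v_3\to f'\to f\qquad\text{and}\qquad v_3\to v_2.$$

For each $k\ge2$ it has exactly one walk from $s$ to $f$ with $N=2k+1$ edges, and it has no others. Assign the data as follows.

- The first edge has the height of a messenger, and the last edge has height $r^*$.
- For $1\le i\le2k-1$, the edge $e_{i+1}$ has height $H_i^0$ in the west arms and $H_i^1$ in the east arms. All these edges share one row symbol.
- The vertex $q_j$ has width $w_j$ in the west arms and $6-w_j$ in the east arms, where $w_j$ is again 2 for odd $j$ and 3 for even $j$.
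- The vertices are their own column symbols, with $f'$ and $f$ identified.

In a frame all four walks have the same $k$. The number $m_k$ of rows is an increasing affine function of $k$.

**Lemma 5.2** *For this list and every $k\ge2$, the following hold.*

*(a) $\Phi(n,m_k)=4$ for all sufficiently large multiples $n$ of 6.*

*(b) If $\Phi(n,m_k)=4$, then $n\ge2^{k-1}/(2k-1)$.*

**Proof.** The *zone* consists of the cells between the two south $Q$-blocks in the rows of $R_2,\dots,R_{N-1}$. Its left boundary has steps of heights $H_i^0$, at abscissae $\phi_i$. Its right boundary has steps of heights $H_i^1$, at abscissae $\psi_i$. In a frame,

$$\phi_{i+1}-\phi_i=w_i.\qquad(5.1)$$

Put $\phi_0=\phi_1-3$.

(a) Take the frame with $n$ columns, where $6$ divides $n$. Then $\psi_i\equiv\phi_i\pmod 6$. We must tile its plain cells by listed blocks, with offsets constant on each block.

Along the left boundary of the zone, place the stack of $Z_0$. Any block of the current stack can be prolonged by further copies of itself. Anchor $i$ always ends at an abscissa congruent to $\phi_i$ modulo 6. A messenger of slot $i$ ends at one congruent to $\phi_i$, and hence to $\phi_{i+1}$, modulo $w_i$.

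To perform a step on term $i$, prolong anchor $i$ and the messengers of slots $i-1$ and $i$ to a common abscissa. Continue from there with the new anchor and the new messengers, which have the same total height. By Lemma 5.1 we reach the stack of $Z_1$. If $n$ is large, each layer can then be prolonged to $\psi_i$.

The plain cells of $R_1$ form a rectangle whose width is divisible by 6 and whose height is that of a messenger, so it can be tiled. Treat the north half by reflection. The remaining plain cells lie between a south arm and a north arm. They form rectangles of width 2, 3 or 4, one for each column group concerned, with height at least $2r^*$. By the choice of $r^*$, messengers tile them.

The offsets are constant on the zone and on each of these rectangles. So Corollary 4.5 gives (a).

(b) Take an array with four seeds. By Proposition 4.4, we may assume that it is a frame with neutral columns inserted in unknown places.

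At the upper right corner of $P_{e_j}$ with $j<N$, we have $\Delta\xi\ne0$, and the two offsets $\eta$ lie strictly between $0$ and $U$. By Lemma 4.2, no neutral column is inserted there. This applies to both south arms, and (5.1) remains valid.

Any neutral column that crosses the zone thus lies between the west and east groups $C_{N-1}$. At the top of $R_{N-1}$ we have $\Delta\xi\ne0$ throughout this range, and the offsets $\eta$ of the frame are less than $U$. By Lemma 4.2, the neutral blocks lie above the zone.

All cells of the zone have the same offset $\xi$, and it occurs in neither the row below the zone nor the row above it. By (A2), no block crosses the top or bottom of the zone. Hence plain blocks from the list tile the zone.

Extend this tiling to the left by half-infinite strips forming the stack of $Z_0$. Extend it to the right in the same way with the stack of $Z_1$. Now sweep a vertical line from left to right. At each abscissa, the rectangles that end there form maximal consecutive *runs*. Replace the runs one at a time by the rectangles that begin there.

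We claim that the atoms on the line keep their identities, that the cores stay in order, and that the following hold throughout.

(i) Core $i$ belongs to runs only at abscissae congruent to $\phi_i$ modulo 6.

(ii) An atom owned by slot $i$ belongs to runs only at abscissae congruent to $\phi_i$ modulo $w_i$. It lies strictly between anchors $i-1$ and $i+2$, where these exist.

These statements hold initially. Consider the next run. By (5.1) and (i), it cannot contain two consecutive anchors, so it contains at most one anchor.

Nor can it contain two atoms of the same kind. Slots $i$ and $i+2$ cannot both contribute, because $\phi_{i+2}-\phi_i=5$. Atoms from slots farther apart would have two anchors between them. By the uniqueness property of the heights, the new rectangles consist of exactly the same atoms.

The congruences persist, because a block containing a core has width 6, and a block containing $[w,\sigma]$ has width divisible by $w$. Neither $\phi_{i-1}$ nor $\phi_{i+2}$ is congruent to $\phi_i$ modulo $w_i$. So an atom of slot $i$ never shares a run with anchor $i-1$ or $i+2$. This proves the claim.

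Consequently anchor $i$ takes atoms only from slots $i-1$ and $i$, and no atom is taken twice. The anchors on the line therefore always form a position, and each run changes at most one term. The sweep leads from $Z_0$ to $Z_1$. Each of the $2k-1$ anchors takes part in at most $n$ runs, so Lemma 5.1 gives $(2k-1)n\ge2^{k-1}$. ■

**Theorem 5.3** *There are a fixed finite item list, a constant $c>0$ and an infinite arithmetic progression of heights $y$ with the following property. If $\lambda$ and $h$ are positive integers and $F(x+\lambda,y)-F(x,y)$ is constant for all $x\ge h$, then*

$$h\ge2^{cy}.$$

*Hence the bound of Theorem 2.2 is best possible, in the worst case, up to the constant in the exponent.*

**Proof.** Use the list above and $y=m_kM-U$. Let $n$ be the least multiple of 6 with $n\ge h$. Since $B$ is affine in its first argument, the hypothesis makes $\Phi(n+6\lambda j,m_k)$ an affine function of $j\ge0$. By Lemma 5.2(a) it equals 4 for large $j$, and hence also for $j=0$. Lemma 5.2(b) gives

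$$h\ge\frac{2^{k-1}}{2k-1}-6.$$

Since $y$ is affine in $k$, the result follows after discarding finitely many $k$. ■

## 6. The Case of a Unique Best Item

Huang and Morin assume that the best item is unique. Under this assumption the turnpike bound can still be unbounded, and its rate of growth need not be computable.

A real number is *computable from above* if it is the limit of a computable nonincreasing sequence of rationals. An example is $2-\sum_{i\in K}4^{-i}$, where $K\subset\{1,2,\dots\}$ is the halting set. No algorithm approximates this number to any prescribed accuracy. The next theorem is in the spirit of the realization of such numbers as entropies by Hochman and Meyerovitch (2010). Its proof matches a computation with a shifted copy of itself, as in Post's correspondence problem (Post, 1946).

**Theorem 6.1** *Let $\theta\in(1,2)$ be computable from above. There are integers $M,U$ and a finite list, whose unique best item is the $M\times M$ square, with the following property. For large even $m$, put $y=mM-U$. Then there is a least positive $h(y)\equiv U\pmod M$ such that*

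$$F(x+M,y)=F(x,y)+F(M,y)\qquad\text{for }x=h(y),\ h(y)+M,\ h(y)+2M,\dots,$$

*and $h(y)/y\to\theta$ as $m\to\infty$ through even values.*

**Proof.** Put $\tau=\theta-1$. Consider a deterministic Turing machine on a tape of $k$ cells, with the last cell marked and with a read-only track of bits. It counts the number $j$ of ones and generates the rationals that decrease to $\tau$. It accepts when one of them is at most $j/k$, and its configuration then stays fixed. It fails if it leaves the tape.

Every accepted input has $j/k\ge\tau$. Conversely, for each $\varepsilon>0$ and all large $k$, some accepted input has $j/k<\tau+\varepsilon$.

For words $V,W$ of equal length, write $\langle V,W\rangle$ for the word of pairs of their letters. Consider all words

$$\mathsf a^{i}\,\langle\square\cdots\square,W_0\rangle\,\langle V_1,W_1\rangle\cdots\langle V_t,W_t\rangle\,\langle V_{t+1},\triangle\cdots\triangle\rangle\,\mathsf b^{i'}\mathsf c^{i''}\qquad(6.1)$$

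with $i,i'\ge1$ and $i''\ge0$. Here $W_0$ is an initial configuration, each $W_l$ with $l\ge1$ is the successor of the configuration $V_l$, and $V_{t+1}$ is accepting.

These words form a regular language. Take a deterministic automaton for it, and let its states also record the last letter read and the parity of the length. Adding $s,f',f$ gives a graph as in Section 4 whose walks spell the words (6.1), one letter at each vertex other than $s,f',f$.

Define a scheme on this graph as follows.

- Every edge has height 1 and is its own row symbol.
- In the west arms, every vertex is its own column symbol, with $f'$ and $f$ identified. Its width is 1 if its letter is a pair with read-only bit 0, and 3 otherwise.
- In the east arms, $s,f',f$ have width 1 and their reserved symbols. The other vertices contribute the following to the column word.

| Letter | $\mathsf a$ | pair $(v,w)$ | $\mathsf b$ | $\mathsf c$ |
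|---|---|---|---|---|
| SE arm | $\square\square$ | $w$ | $\triangle$ | $\mathsf c$ |
| NE arm | $\square$ | $v$ | $\triangle\triangle$ | $\mathsf c$ |

The only plain block is the single cell, so it is the unique best item.

In a frame, the row words and the west column words force all four walks to coincide. Because of the end markers, the east column words are equal precisely when

$$i=i'=|W_0|\qquad\text{and}\qquad V_{l+1}=W_l\quad(0\le l\le t).$$

Thus frames correspond to accepting computations, followed by any number of letters $\mathsf c$.

Suppose that the walk has $N$ edges, and that $E$ of its $N+1$ vertices have west width 3. Without neutral columns, the frame has

$$m=2N,\qquad n=2(N+1)+2E+k.$$

Among the pair letters, the fraction with width 3 is $j/k$, and all other vertices have width 3. Hence $E\ge\tau(N+1)$ and $n>\theta m$.

Conversely, fix an accepted input with $j/k<\tau+\varepsilon$. By repeating the accepting configuration and taking $i''<k$, we obtain every sufficiently large $N$, with $n\le(\theta+\varepsilon)m+O(k)$. Let $n^*(m)$ be the least number of columns of a frame with $m$ rows. Then $n^*(m)/m\to\theta$ through even $m$.

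By Proposition 4.4 and Corollary 4.5, $\Phi(n,m)=4$ for $n\ge n^*(m)$, and $\Phi(n,m)>4$ for smaller $n$. Put $\delta=5B(n+1,m)-5B(n,m)$, which does not depend on $n$. At $x=nM+U$, the difference $F(x+M,y)-F(x,y)$ equals $\delta$ for $n\ge n^*(m)$ and exceeds $\delta$ for $n=n^*(m)-1$.

A column of one neutral block and $m-2$ squares has value $\delta$, so $F(M,y)\ge\delta$. Superadditivity at a large $n$ gives the reverse inequality. Hence $h(y)=n^*(m)M+U$, and the theorem follows. ■

## 7. Discussion

For general two-dimensional packings with a fixed item list, the worst-case turnpike bound is $2^{\Theta(y)}$. Thus a periodicity rule that is valid for all lists cannot reduce every sheet to a width polynomial in its height. A unique best item does not restore a bound independent of the height. On a residue class, the exact bound may then grow at an uncomputable linear rate.

Three questions remain. First, the list in Theorem 5.3 has 21 best items. With a unique best item we have proved only a linear lower bound, so the worst case lies somewhere between linear and exponential. Second, our items have very large sides and the constant $c$ is tiny. The results exclude a general guarantee, but they do not predict the behavior of typical instances, and conditions that ensure a polynomial bound would be useful. Third, our constructions keep the orientation of the items fixed, and we have not treated rotations.

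**References**

-Barnes F. Packing the Maximum Number of $m\times n$ Tiles in a Large $p\times q$ Rectangle. Discrete Mathematics 1979; 26; 93-100.

-de Bruijn N, Klarner D. A Finite Basis Theorem for Packing Boxes with Bricks. Philips Research Reports 1975; 30; 337-343.

-Gilmore P, Gomory R. The Theory and Computation of Knapsack Functions. Operations Research 1966; 14; 1045-1074.

-Hochman M, Meyerovitch T. A Characterization of the Entropies of Multidimensional Shifts of Finite Type. Annals of Mathematics 2010; 171; 2011-2038.

-Hu T. Integer Programming and Network Flows. Addison-Wesley: Reading, MA; 1969.

-Huang P, Morin T. New Turnpike Theorems for the Unbounded Knapsack Problem. Manuscript, Purdue University.

-Iori M, de Lima V, Martello S, Miyazawa F, Monaci M. Exact Solution Techniques for Two-dimensional Cutting and Packing. arXiv:2004.12619; 2020.

-Kamiński M, Medvedev P, Milanič M. Shortest Paths between Shortest Paths. Theoretical Computer Science 2011; 412; 5205-5210.

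-Pak I, Yang J. Tiling Simply Connected Regions with Rectangles. arXiv:1305.2796; 2013.

-Post E. A Variant of a Recursively Unsolvable Problem. Bulletin of the American Mathematical Society 1946; 52; 264-268.

-Shapiro J. Turnpike Theorems for Integer Programming Problems. Operations Research 1970; 18; 432-440.

-Wrochna M. Reconfiguration in Bounded Bandwidth and Tree-Depth. Journal of Computer and System Sciences 2018; 93; 1-10.
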